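\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}

\begin{document}

\title{\bf Which Structural Non-identifiabilities Survive\\ a Runge--Kutta Solver?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Identifiability-aware MCMC methods for ordinary differential equation (ODE) models rely on the likelihood being constant along non-identifiable manifolds. The likelihood that is actually evaluated comes from a numerical solver. We determine which part of a non-identifiable manifold the solver keeps. Consider a rational model whose solutions approach an observable stable equilibrium, observed at sufficiently many generic times. For a class of Runge--Kutta methods that includes Euler, RK4, Dormand--Prince and three-stage Radau IIA, two parameter values give the same numerical output if and only if they differ by an affine change of the state variables. The proof rests on a rigidity theorem for a single vector field: an analytic invariant manifold through a nondegenerate equilibrium that such a method preserves is flat. We deduce that the numerical posterior converges uniformly in the noise level exactly when the non-identifiability is affine. Otherwise its small-noise error is bounded below by a constant that does not depend on the step size. Solving the ODE at one fixed representative of each manifold restores uniform convergence for every model.
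\end{abstract}

\section{Introduction}\label{sec:intro}

ODE models in epidemiology and systems biology often contain more parameters than their outputs can determine. The parameter space then splits into manifolds of observationally equivalent values. Kitagawa and Kuang (2025) use these manifolds to design MCMC moves. Wang, Han and Li (2026) develop two such samplers for rational ODE models. One teleports along the manifold. The other samples the identifiable combinations and reuses one forward solve for the whole manifold.

Both samplers are built on a property of the exact solution, which a numerical solution need not share. For example, give the susceptible--infectious (SI) model a case detection rate that saturates:
\begin{equation}\label{eq:SI}
I'=rI-\beta I^2,\qquad r=\beta N-\gamma,\qquad y=\frac{\rho I}{1+\kappa I}.
\end{equation}
The output is a logistic curve for every $\kappa$, and the degree of saturation at the endemic state, $\kappa r/\beta$, is structurally non-identifiable. We will see that it becomes identifiable when \eqref{eq:SI} is solved by RK4, however small the step. As the noise vanishes, the computed posterior of this quantity converges to a point mass, while the exact posterior remains spread out. This raises the question studied here: \emph{which points of a non-identifiable manifold remain equivalent for the solver?}

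Under minimality conditions, observationally equivalent systems are related by a change of state variables (Vajda, Godfrey and Rabitz, 1989). The change need not be affine, and saturating or unknown observation functions are a known source of non-identifiability (Merkt, Timmer and Kaschek, 2015; Loman, Browning and Baker, 2026). Runge--Kutta methods commute with affine maps, a property that characterizes B-series methods (McLachlan et al., 2016). Affine equivalences therefore survive.

The converse results that we know concern whole classes of vector fields. They show that a method cannot preserve a given kind of nonlinear structure for every vector field that has it (Iserles and Zanna, 2000; Tapley, 2021; McLachlan and Stern, 2024). DeVille, Lerman and Schmidt (2019) give one invariant parabola that RK4 does not preserve. Such results leave open what happens in a given model. Tapley (2021) points out that particular methods do preserve particular quadrics, and leaves these cases for later study.

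On the statistical side, Stuart (2010), Capistr\'an, Christen and Donnet (2016) and Creswell et al. (2024) bound the effect of solver error on posteriors, Bayes factors and likelihoods. These bounds deteriorate as the noise decreases. O'Brien et al. (2025) observe that a coarse solver can create spurious modes in an identifiable model. To our knowledge, the loss of non-identifiability has not been characterized.

Our contributions are the following.
(i) For every rational model and every Runge--Kutta method, we find the identifiable combinations of the discretized model at generic observation times. They do not depend on the step size (Theorem~\ref{thm:comb}).
(ii) We prove that standard methods preserve no curved analytic invariant manifold through a nondegenerate equilibrium (Theorem~\ref{thm:flat}).
(iii) We show that, for models with an observable stable equilibrium, these methods keep exactly the affine equivalences (Theorem~\ref{thm:rigid}).
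(iv) We give a necessary and sufficient condition for the numerical posterior to converge uniformly in the noise level, and a remedy when it fails (Theorem~\ref{thm:post}).

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:meth} contains the results and proofs. Section~\ref{sec:case} treats the SI and HIV models and shows that the main hypotheses cannot be dropped. Section~\ref{sec:dis} discusses the scope of the results.

\section{Preliminary}\label{sec:pre}

We consider models
\begin{equation}\label{eq:model}
x'=f_\theta(x),\qquad y=g_\theta(x),\qquad x(0)=x_0(\theta),
\end{equation}
with $x\in\R^n$, $y\in\R^m$, and $\theta$ in a compact box $\Theta\subset\R^d$ with nonempty interior. The maps $f,g$ are rational in $(x,\theta)$, and $\Omega$ denotes the open set on which their denominators do not vanish. The map $x_0$ is rational with no pole on $\Theta$, so initial values may be known or unknown. We assume that for $\theta\in\Theta$ the solution stays in $\Omega$ on $[0,t_{\max}]$.

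A Runge--Kutta method with real matrix $\mathcal A=(a_{ij})$ and weights $b$, where $\sum_i b_i=1$, is the map
\[
\Psi_h(x)=x+h\sum_{i=1}^s b_if(X_i),\qquad X_i=x+h\sum_{j=1}^s a_{ij}f(X_j).
\]
For implicit methods we take the stages that tend to $x$ as $h\to0$. On compact subsets of $\Omega$ and for small $|h|$, both $\Psi_h$ and its local inverse are analytic in $(h,x,\theta)$. The stability function is $R(\zeta)=1+\zeta b^\top(I-\zeta\mathcal A)^{-1}\mathbf 1$, and we write $\log R(\zeta)=\sum_{j\ge1}\ell_j\zeta^j$.

Vector fields act on functions by differentiation. The \emph{modified vector fields} $F_1=f,F_2,F_3,\dots$ of the method are defined by the identity of formal power series in $h$
\begin{equation}\label{eq:mod}
\phi\circ\Psi_h=\exp\Bigl(\sum_{j\ge1}h^jF_j\Bigr)\phi .
\end{equation}
Each $F_j$ is a polynomial in $\mathcal A$, $b$, $f$ and the derivatives of $f$ (Hairer, Lubich and Wanner, 2006, Chapter IX). An equilibrium with Jacobian $J$ is a fixed point of $\Psi_h$ with $D\Psi_h=R(hJ)$. Hence $F_j$ vanishes there and has linear part $\ell_jJ^j$.

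Observations are taken at times $0=t_0<t_1<\dots<t_T<t_{\max}$, with gaps $\tau_i=t_i-t_{i-1}$. The solver crosses each gap in $L$ equal steps. With $\Phi_\tau=(\Psi_{\tau/L})^L$, the exact and numerical forward maps are
\[
G(\theta)=\bigl(y(t_i,\theta)\bigr)_{i=1}^T,\qquad
G_L(\theta)=\bigl(g_\theta(\Phi_{\tau_i}\circ\dots\circ\Phi_{\tau_1}(x_0(\theta)))\bigr)_{i=1}^T .
\]
For $L\ge L_0$, with $L_0$ independent of the times, the numerical solutions for $\theta$ near $\Theta$ remain in a fixed compact subset of $\Omega$. If the method has order $p$, then
\begin{equation}\label{eq:err}
G_L=G+L^{-p}e+O(L^{-p-1})
\end{equation}
uniformly on $\Theta$, with $e$ continuous. This is the expansion of the global error (Hairer, N{\o}rsett and Wanner, 1993, Section II.8), applied to each gap in turn.

To compare $\theta$ and $\tilde\theta$ we use the \emph{joint system} on $\R^{2n}$,
\[
z=(x,\tilde x),\quad F(z)=(f_\theta(x),f_{\tilde\theta}(\tilde x)),\quad
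\delta(z)=g_\theta(x)-g_{\tilde\theta}(\tilde x),\quad z_0=(x_0(\theta),x_0(\tilde\theta)).
\]
The maps $\Psi_h$ and the fields $F_j$ act on its two halves separately.

\begin{definition}\label{def:equiv}
Two parameter values $\theta,\tilde\theta\in\Theta$ are
\begin{enumerate}
\item[(i)] \emph{observationally equivalent} if $y(\cdot,\theta)=y(\cdot,\tilde\theta)$;
\item[(ii)] \emph{$\Psi$-equivalent} if they give the same values to all the rational functions
\begin{equation}\label{eq:words}
\theta\mapsto(F_{j_1}\cdots F_{j_k}g_\theta)(x_0(\theta)),\qquad k\ge0,\quad j_1,\dots,j_k\ge1;
\end{equation}
\item[(iii)] \emph{affinely equivalent} if $z_0$ lies in an affine subspace $E\subset\R^{2n}$ such that, wherever they are defined on $E$, the field $F$ is tangent to $E$ and $\delta=0$.
\end{enumerate}
\end{definition}

The typical case of (iii) is the graph of a map $\tilde x=Sx+v$ that carries one system to the other. The classes of (i) are the non-identifiable manifolds $\mathcal M_c$ of Wang, Han and Li (2026). By analyticity, they are the joint level sets of the functions \eqref{eq:words} with all $j_i=1$. By the Hilbert basis theorem, finitely many of these suffice, and they form an identifiable combination map $\xi$. In the same way, the classes of (ii) are the level sets of a rational map $\xi^\Psi$ that is continuous on $\Theta$.

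For inference we take a prior density $p_0$ that is continuous and positive on $\Theta$. The data are $Y=G(\theta^*)+\sigma Z$, with $Z$ standard Gaussian. The exact and numerical posteriors are
\[
\pi_\sigma\propto p_0\exp\bigl(-|G-Y|^2/2\sigma^2\bigr),\qquad
\pi_{L,\sigma}\propto p_0\exp\bigl(-|G_L-Y|^2/2\sigma^2\bigr).
\]
We compare them in the Wasserstein-1 distance $d_W$ on $\Theta$, through
\[
\Delta_L(\sigma)=\mathbb E\,d_W(\pi_{L,\sigma},\pi_\sigma),\qquad \theta^*\sim p_0 .
\]
A small bias has a small effect on $d_W$, even when it exceeds the posterior standard deviation. Thus $\Delta_L$ stays away from zero only if posterior mass moves a distance of order one.

\section{Method}\label{sec:meth}

We first show that the discretized model identifies exactly $\xi^\Psi$. We then describe the level sets of $\xi^\Psi$ geometrically, and finally turn to the posterior.

\subsection{Identifiable combinations of the discretized model}

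Fix $\theta,\tilde\theta$. Let $\mathcal I$ be the linear span of the components of all the functions $F_{j_1}\cdots F_{j_k}\delta$. Let $\V$ be their common zero set in the domain of the joint system. The pair is $\Psi$-equivalent exactly when $z_0\in\V$. Part (c) of the next lemma adapts a rank argument from control theory (Krener, 1974), with the step sizes as controls.

\begin{lemma}\label{lem:V}
\begin{enumerate}
\item[(a)] $\V$ is invariant under the flow of every finite linear combination of the $F_j$.
\item[(b)] For each compact $K\subset\Omega$ there is $h_0>0$ such that, whenever $(x,\theta),(\tilde x,\tilde\theta)\in K$ and $|h|\le h_0$, we have $z\in\V$ if and only if $\Psi_h(z)\in\V$.
\item[(c)] If $\delta(\Phi_{\tau_{2n}}\circ\dots\circ\Phi_{\tau_1}(z))=0$ for all $\tau$ near $0$, then $z\in\V$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z\in\V$ and $\phi\in\mathcal I$. Along the integral curve through $z$ of a linear combination $X$ of the $F_j$, the function $\phi$ is analytic, with derivatives $X^k\phi(z)=0$. This gives (a).

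For (b), choose $h_0$ so that $\Psi_h^{\pm1}$ are analytic for $|h|\le h_0$ on a neighborhood of $K$ that contains $\Psi_h(K)$. For $z\in\V$ in this neighborhood, $h\mapsto\phi(\Psi_h^{\pm1}(z))$ has Taylor series $\exp(\pm\sum h^jF_j)\phi(z)=0$, so it vanishes.

For (c), put $\Gamma_k(\tau)=\Phi_{\tau_k}\circ\dots\circ\Phi_{\tau_1}(z)$. There is $\varepsilon>0$, independent of $k$, such that $\Gamma_k$ is analytic on the convex set $\{\sum|\tau_i|<\varepsilon\}$. Let $\varrho_k$ be its maximal rank, with $\varrho_0=0$. Since $\Phi_0$ is the identity, $\varrho_k$ is nondecreasing. Hence $\varrho_{k+1}=\varrho_k$ for some $k\le2n$, and for this $k$ the hypothesis gives $\delta\circ\Gamma_k\equiv0$.

Choose $\tau^\circ$ at which $\Gamma_k$ has rank $\varrho_k$, and put $z^\circ=\Gamma_k(\tau^\circ)$. Near $(\tau^\circ,0)$ the map $\Gamma_{k+1}$ has constant rank, so it takes values in a submanifold $O$ of dimension $\varrho_k$. The map $\Gamma_k$ is a submersion into $O$ at $\tau^\circ$. Therefore $\delta(w)=0$ and $\Phi_\tau(w)\in O$ for all $w\in O$ near $z^\circ$ and all small $\tau$. By induction on $j$, the function $\delta\circ\Gamma_{k+j}$ vanishes near $(\tau^\circ,0,\dots,0)$, and hence identically.

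Define operators $D_j$ by $\sum_j\tau^jD_j=\exp(\sum_j\tau^jL^{1-j}F_j)$. By \eqref{eq:mod}, the Taylor coefficients of $\delta\circ\Gamma_i$ at $0$ are $D_{j_1}\cdots D_{j_i}\delta(z)$, so all of these vanish. Taking the logarithm shows that each $F_j$ is a noncommutative polynomial in $D_1,\dots,D_j$. Thus $z\in\V$.
\end{proof}

We enlarge $L_0$ so that (b) applies to every step taken by the solver.

\begin{theorem}\label{thm:comb}
For every model \eqref{eq:model} and every Runge--Kutta method, affine equivalence implies $\Psi$-equivalence, which implies observational equivalence. Let $T\ge2n(2d+1)$. For almost every $(t_1,\dots,t_T)$, the following hold for all $L\ge L_0$ and all $\theta,\tilde\theta\in\Theta$:
\[
G_L(\theta)=G_L(\tilde\theta)\iff\xi^\Psi(\theta)=\xi^\Psi(\tilde\theta),
\qquad
G(\theta)=G(\tilde\theta)\iff\xi(\theta)=\xi(\tilde\theta).
\]
\end{theorem}

\begin{proof}
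If $F$ is tangent to an affine subspace $E$, the stage equations can be solved inside $E$, so small steps preserve $E$. Lemma~\ref{lem:V}(c) then gives the first implication. The second holds because $F_1=f$. By Lemma~\ref{lem:V}(b), $\Psi$-equivalent values have the same $G_L$ for all times.

For the converse we adapt the dimension count of Sontag (2002). Fix $L$, and split the first $2n(2d+1)$ gaps into $2d+1$ consecutive blocks of length $2n$. Let $\delta_j(\theta,\tilde\theta,\tau)$ be the difference of the numerical outputs at the end of block $j$. It is analytic and does not depend on later blocks.

Call $(\theta,\tilde\theta,\tau)$ bad if $G_L(\theta)=G_L(\tilde\theta)$ but $z_0\notin\V$. At a bad point, Lemma~\ref{lem:V}(b) shows that the joint numerical state at the start of each block lies outside $\V$. By (c), $\delta_j$ is not identically zero as a function of the gaps in block $j$. Its Taylor series in these gaps at the bad point is therefore nonzero, although its value is zero. Hence some partial derivative $H_j$ of a component of $\delta_j$, possibly of order zero, vanishes at the bad point and has a nonzero gradient there in the gaps of block $j$.

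The differentials of $H_1,\dots,H_{2d+1}$ are independent, because they are triangular with respect to the blocks. There are countably many choices of these functions. So the bad points lie in countably many submanifolds of dimension $2d+T-(2d+1)=T-1$, whose projections to $\tau$-space are null. Take the union over $L$.

The statement for $G$ is Sontag's theorem. It also follows by the same proof, applied to the exact flow.
\end{proof}

We call such observation times \emph{generic}. Since $\xi^\Psi$ does not involve $L$, refining the step never restores a lost equivalence.

\subsection{Rigidity}

It remains to decide when a $\Psi$-equivalence must be affine. We use two conditions on the method.

\begin{assumption}\label{ass:method}
\begin{enumerate}
\item[(i)] One of the following holds:
\begin{itemize}
\item the method is explicit and $b_sa_{s,s-1}\cdots a_{21}\ne0$, that is, $\deg R=s$;
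\item $\mathcal A$ is invertible and $R(\infty)\notin\{0,1,-1\}$;
\item $\mathcal A$ is invertible and $R$ has a simple zero at infinity.
\end{itemize}
\item[(ii)] Among the distinct finite zeros and poles of $R$, at most two have the least modulus, or at most two have the greatest modulus.
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:methods}
Assumption~\ref{ass:method} holds for all explicit methods with $s=p\le4$, for the fifth-order Dormand--Prince formula, and for Radau IIA with one, two or three stages.
\end{lemma}

\begin{proof}
We use the stability functions listed in Hairer and Wanner (1996, Chapter IV). For $s=p\le4$, $R$ is the Taylor polynomial of $e^\zeta$ of degree $s$. The Dormand--Prince formula uses six stages and has $R=\sum_{j\le5}\zeta^j/j!+\zeta^6/600$. Radau IIA has invertible $\mathcal A$, and $R$ is the $(s-1,s)$ Pad\'e approximant. This gives (i).

Condition (ii) holds if there are at most two zeros and poles. It also holds if there are at most five and their moduli are not all equal. If all zeros of a real polynomial $\sum_{j\le s}c_j\zeta^j$ have modulus $\varrho$, then $|c_j|\varrho^j=|c_{s-j}|\varrho^{s-j}$. For the three polynomials above of degree $3$, $4$ and $6$, the equations with $j=0$ and $j=1$ are incompatible. This settles degrees $3$ and $4$. In degree $6$,
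\[
600R=\zeta^4(\zeta+\tfrac52)^2+\tfrac{75}4\zeta^2(\zeta+\tfrac83)^2+\tfrac{500}3(\zeta+\tfrac95)^2+60
\]
has no real zero. Its zeros form at most three conjugate pairs, not all of the same modulus, so (ii) holds. For two-stage Radau IIA, the zero has modulus $3$ and the poles have modulus $\sqrt6$. For three stages, both zeros have modulus $\sqrt{20}$, while the moduli of the poles have product $60\ne20^{3/2}$.
\end{proof}

The next theorem concerns an arbitrary analytic vector field. Its proof reduces the lowest-order curvature of an invariant manifold to a test problem of the type introduced by Prothero and Robinson (1974). The error on that problem is rational in $h$, so it can be examined as $h\to\infty$. Near an equilibrium at $0$, we define $\Psi_h$ by the stages that vanish at $0$.

\begin{theorem}\label{thm:flat}
Let the method satisfy Assumption~\ref{ass:method}(i). Let $F$ be an analytic vector field with $F(0)=0$ and $J=DF(0)$ invertible. There is a countable set $\mathcal H\subset\R$, depending only on the method and the spectrum of $J$, with the following property. Let $M$ be a connected analytic submanifold through $0$ to which $F$ is tangent. If, for one $h\notin\mathcal H$, the map $\Psi_h$ sends a neighborhood of $0$ in $M$ into $M$, then $M$ is contained in its tangent space $T_0M$.
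\end{theorem}

\begin{proof}
Put $r(\zeta)=(I-\zeta\mathcal A)^{-1}\mathbf 1$ and $v(\zeta)^\top=b^\top(I-\zeta\mathcal A)^{-1}$. For $k\ge2$ define
\begin{equation}\label{eq:defect}
\mathcal E_k(\zeta_1,\dots,\zeta_k;\eta)=\prod_{l=1}^kR(\zeta_l)-R(\eta)-\Bigl(\sum_{l=1}^k\zeta_l-\eta\Bigr)\sum_{i=1}^sv_i(\eta)\prod_{l=1}^kr_i(\zeta_l).
\end{equation}
We claim that $h\mapsto\mathcal E_k(h\lambda_1,\dots,h\lambda_k;h\mu)$ is a nonzero rational function whenever $\lambda_1,\dots,\lambda_k,\mu$ are nonzero complex numbers.

In the explicit case, $\deg r_i\le i-1$ and $\deg v_i\le s-i$. The first term of \eqref{eq:defect} has degree exactly $ks$ in $h$. The other terms have degree at most $\max\{s,1+k(s-1)\}<ks$.

If $\mathcal A$ is invertible, then $r$ and $v$ are $O(1/\zeta)$ at infinity, so the last term is $O(h^{-k})$. When $R(\infty)\notin\{0,\pm1\}$, the function tends to $R(\infty)^k-R(\infty)\neq0$. When $R(\zeta)\sim c/\zeta$ with $c\ne0$, it equals $-c/(h\mu)+O(h^{-2})$. This proves the claim.

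Let $\mathcal H$ consist of the real zeros of these functions, for all $k\ge2$ and all $\lambda_l,\mu$ in the spectrum of $J$, together with the $h$ for which $I-h\lambda\mathcal A$ is singular for some eigenvalue $\lambda$.

Choose linear coordinates $(u,w)$ in which $T_0M=\{w=0\}$. This subspace is $J$-invariant, so
\[
F(u,w)=\bigl(Au+O(|w|+|u|^2),\;Bw+Q(u,w)\bigr),\qquad Q=O(|u|^2+|w|^2).
\]
The eigenvalues of $A$ and $B$ are eigenvalues of $J$. Near $0$, $M$ is a graph $w=\varphi(u)$. Suppose that $\varphi\not\equiv0$, and let $\varphi_k$ be its lowest homogeneous term, of degree $k\ge2$. Tangency of $F$ to the graph gives
\[
Q(u,0)=Q_k(u)+O(|u|^{k+1}),\qquad Q_k(u)=D\varphi_k(u)Au-B\varphi_k(u).
\]

Take one step from $(u,\varphi(u))$, with stages $(U_i,W_i)$. Then $U_i=r_i(hA)u+O(|u|^2)$ and
\[
W_i=\varphi_k(u)+h\sum_ja_{ij}\bigl(BW_j+Q_k(U_j)\bigr)+O\bigl(|u|^{k+1}+|u||W|\bigr).
\]
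Since $I-h\mathcal A\otimes B$ is invertible, $W=O(|u|^k)$, and the remainder is $O(|u|^{k+1})$. We solve for $W$ and insert it in the update. The terms of degree $k$ in the condition that the new point lies on $M$ are
\begin{equation}\label{eq:order}
\varphi_k(R(hA)u)=R(hB)\varphi_k(u)+h\sum_iv_i(hB)\,Q_k(r_i(hA)u).
\end{equation}

Regard $\varphi_k$ as a symmetric $k$-linear map. On the space of all $k$-linear maps, let $A_l$ apply $A$ to the $l$-th argument, and let $B$ act on the value. These operators commute, and $Q_k=(\sum_lA_l-B)\varphi_k$. The polarized form of \eqref{eq:order} is
\[
\mathcal E_k(hA_1,\dots,hA_k;hB)\,\varphi_k=0 .
\]
Commuting operators can be triangularized simultaneously over $\mathbb C$. The eigenvalues of this operator are therefore numbers $\mathcal E_k(h\lambda_1,\dots,h\lambda_k;h\mu)$, which are nonzero because $h\notin\mathcal H$. Hence $\varphi_k=0$, a contradiction. So $w=0$ on $M$ near $0$, and on all of $M$ by analytic continuation.
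\end{proof}

Theorem~\ref{thm:flat} does not apply directly to $\V$. We know only that $\V$ contains one trajectory, and $\V$ may be singular at the equilibrium. We will show that all its branches there are smooth. The following lemma supplies the vector fields needed for this.

\begin{lemma}\label{lem:span}
Let the method satisfy Assumption~\ref{ass:method}(ii), and let $J$ be a real matrix whose eigenvalues have negative real parts. Then the matrices $\ell_jJ^j$, $j\ge1$, span the algebra $\R[J]$ of all polynomials in $J$.
\end{lemma}

\begin{proof}
It suffices to work over $\mathbb C$. Suppose that a nonzero linear functional on $\mathbb C[J]$ annihilates every $\ell_jJ^j$. By Hermite interpolation it has the form $P(J)\mapsto\sum_{\lambda,i}c_{\lambda,i}P^{(i)}(\lambda)$, where $\lambda$ runs over the spectrum. Let $S\ne\emptyset$ be the set of $\lambda$ with some $c_{\lambda,i}\ne0$. Let $n_\zeta\neq0$ be the order of $R$ at a finite zero or pole $\zeta$. Applying the functional to $\partial_h\log R(hJ)$ gives
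\[
\sum_{\zeta}\sum_{\lambda\in S}n_\zeta\sum_ic_{\lambda,i}\,\partial_\lambda^i\frac1{h-\zeta/\lambda}\equiv0 .
\]
Each pair $(\zeta,\lambda)$ contributes a rational function of $h$ with exactly one pole, at $\zeta/\lambda$. We obtain a contradiction by finding a pair whose ratio is shared by no other.

Suppose that the set $Z_0$ of zeros and poles of least modulus has at most two elements. Let $S_0$ be the elements of $S$ of greatest modulus. The ratios of least modulus come exactly from $Z_0\times S_0$. Choose arguments on $Z_0$ in a closed interval of length $\pi$, and on $S_0$ in $(\pi/2,3\pi/2)$. The differences $\arg\zeta-\arg\lambda$ then lie in an interval of length less than $2\pi$, so equal ratios have equal differences. The largest difference is attained by exactly one pair. The other case of Assumption~\ref{ass:method}(ii) follows by exchanging least and greatest.
\end{proof}

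\begin{definition}\label{def:sink}
A parameter value $\theta$ has an \emph{observable sink} if its solution stays in $\Omega$ for all $t\ge0$ and converges to an equilibrium $x_\infty$ in $\Omega$ with the following properties. The eigenvalues of $A=Df_\theta(x_\infty)$ have negative real parts. For some linear combination $\omega$ of the rows of $C=Dg_\theta(x_\infty)$, the vectors $\omega,\omega A,\dots,\omega A^{n-1}$ are linearly independent.
\end{definition}

For a scalar output, the last requirement is the usual Kalman rank condition. No non-resonance or diagonalizability is assumed.

\begin{theorem}\label{thm:rigid}
Let the method satisfy Assumption~\ref{ass:method}, and let $\theta,\tilde\theta$ have observable sinks. Then they are $\Psi$-equivalent if and only if they are affinely equivalent. In that case, $E$ in Definition~\ref{def:equiv} can be taken to be the graph of an affine bijection between affine subspaces of $\R^n$.
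\end{theorem}

\begin{proof}
One direction is part of Theorem~\ref{thm:comb}. For the other, let $z_0\in\V$. Translate the joint equilibrium to $0$, and put $J=\operatorname{diag}(A,\tilde A)$. By Lemma~\ref{lem:V}(a), the exact joint solution $z(t)$ lies in $\V$, and so does its limit $0$.

\emph{Step 1: $\V$ is a cone in suitable coordinates.}
By Lemma~\ref{lem:span}, some finite linear combination of the $F_j$ has the identity as its linear part at $0$. Poincar\'e's linearization theorem states that such an analytic field is carried to the radial field $z\mapsto z$ by an analytic diffeomorphism $\chi$ with $\chi(0)=0$ and $D\chi(0)=I$ (Arnold, 1988, Chapter 5). Take the image of $\chi$ to be a ball $\mathbb B$ centered at $0$.

Let $\mathcal K\subset\R^{2n}$ be the common zero set of the homogeneous Taylor components of the functions $\phi\circ\chi^{-1}$, $\phi\in\mathcal I$. By Lemma~\ref{lem:V}(a), the image of $\V$ under $\chi$ contains the segment from each of its points to $0$. An analytic function vanishes on such a segment exactly when its homogeneous components vanish at the endpoint. Hence this image equals $\mathcal K\cap\mathbb B$.

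\emph{Step 2: the cone is a finite union of linear subspaces.}
Let $P$ be a real polynomial. By Lemma~\ref{lem:span}, some linear combination of the $F_j$ has linear part $P(J)$. Let $\psi$ be its time-one map in the coordinates $\chi$. For $z\in\mathcal K$ and small $\varepsilon>0$, the point $\varepsilon^{-1}\psi(\varepsilon z)$ lies in $\mathcal K$. Letting $\varepsilon\to0$ gives $e^{P(J)}z\in\mathcal K$. These points fill a nonempty open subset of the subspace $\R[J]z$. Since $\mathcal K$ is algebraic, it contains this subspace. So $\mathcal K$ is a union of $J$-invariant subspaces.

The linear part of $\delta$ vanishes on $\mathcal K$. Therefore
\[
\mathcal K\subset\mathcal N=\{(x,\tilde x):CA^kx=\tilde C\tilde A^k\tilde x\text{ for all }k\ge0\}.
\]
By observability, both coordinate projections are injective on $\mathcal N$. The first projection thus maps distinct $J$-invariant subspaces of $\mathcal N$ to distinct $A$-invariant subspaces. By Definition~\ref{def:sink}, the minimal polynomial of $A$ has degree $n$, so $A$ has finitely many invariant subspaces. We conclude that $\mathcal K=E_1\cup\dots\cup E_l$ for subspaces $E_i\subset\mathcal N$, none contained in another.

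\emph{Step 3: each branch is invariant.}
Choose a smaller ball $\mathbb B'$ and $h_1>0$ such that, for $|h|<h_1$, the map $\hat\Psi_h=\chi\Psi_h\chi^{-1}$ sends $\mathbb B'$ into $\mathbb B$ and Lemma~\ref{lem:V}(b) applies. Choose $t^\circ$ with $\chi(z(t^\circ))\in\mathbb B'$, and let $E$ be one of the $E_i$ containing this point.

Take a point of $E\cap\mathbb B'$ that lies in no other $E_i$. For $z\in E$ near this point and small $h$, the image $\hat\Psi_h(z)$ lies in $\mathcal K$, and hence in $E$. By analytic continuation in $(z,h)$, we get $\hat\Psi_h(E\cap\mathbb B')\subset E$ for all $|h|<h_1$. Thus $M=\chi^{-1}(E\cap\mathbb B')$ is a connected analytic manifold with $T_0M=E$, and each such $\Psi_h$ preserves it near $0$. Differentiating at $h=0$ shows that $F$ is tangent to $M$.

\emph{Step 4: the branch is flat.}
Apply Theorem~\ref{thm:flat} with any $h\in(0,h_1)\setminus\mathcal H$. It shows that $M$ is an open subset of $E$ in the original coordinates. On $M$, the field $F$ is tangent to $E$ and $\delta=0$. These are rational identities, so they hold on $E$ wherever they are defined. Since $z(t^\circ)\in M$, uniqueness of solutions gives $z_0\in E$. Finally, $E\subset\mathcal N$ projects injectively to both factors, so it is the graph of a bijection.
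\end{proof}

Two further results cover models without a sink. The first applies, for example, to an oscillator whose change of variables extends to an unstable equilibrium.

\begin{corollary}\label{cor:unstable}
Let the method satisfy Assumption~\ref{ass:method}(i). Let $\varphi$ be an analytic map from a connected open subset of the domain of the first system into the domain of the second. Suppose that it sends an equilibrium of $f_\theta$ to an equilibrium of $f_{\tilde\theta}$, that both Jacobians are invertible, and that the second linearization is observable. If $(x,\varphi(x))\in\V$ for a nonempty open set of initial values $x$, then $\varphi$ is affine.
\end{corollary}

\begin{proof}
By analyticity, the whole graph of $\varphi$ lies in $\V$. On $\V$, the point $x$ determines the values of $g_{\tilde\theta},f_{\tilde\theta}g_{\tilde\theta},\dots,f_{\tilde\theta}^{\,n-1}g_{\tilde\theta}$ at $\tilde x$. These functions form an immersion at the second equilibrium. Hence $\V$ coincides with the graph near the joint equilibrium. Now apply Lemma~\ref{lem:V}(a),(b) and Theorem~\ref{thm:flat}.
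\end{proof}

The second makes no assumption on the dynamics, but lets the method be generic.

\begin{proposition}\label{prop:generic}
Let $s\ge2n$, and suppose that $\theta,\tilde\theta$ are not affinely equivalent. Then the explicit $s$-stage methods for which they are $\Psi$-equivalent form a proper algebraic subset of the space of coefficients.
\end{proposition}

\begin{proof}
The functions \eqref{eq:words} are polynomial in the coefficients, so the set is algebraic. Suppose that it contains every method. Put $k_i=F(z_0+\sum_{j<i}a_{ij}k_j)$. Absorbing $h$ into the coefficients, we obtain $\delta(z_0+\sum_i b_ik_i)=0$ for all small $(\mathcal A,b)$ with $\sum b_i\ne0$, and by continuity for all small $(\mathcal A,b)$.

Let $\varrho_i$ be the largest dimension of $\operatorname{span}(k_1,\dots,k_i)$ over such coefficients, with $\varrho_0=0$. Either $\varrho_{i+1}=\varrho_i$ for some $i<2n$, or $\varrho_i=2n$ for $i=2n$. For this $i$, fix the first $i$ rows of $\mathcal A$ so that $\varrho_i$ is attained, and let $E=z_0+\operatorname{span}(k_1,\dots,k_i)$. In the first case, varying row $i+1$ shows that $F$ is tangent to $E$ near $z_0$. In the second case, $E=\R^{2n}$. Varying $b$ shows that $\delta=0$ on $E$ near $z_0$. By rationality the pair is affinely equivalent, a contradiction.
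\end{proof}

\subsection{The numerical posterior}

Assume that $G$ is not constant, and let $q$ be the maximal rank of $DG$. Let $\nu_y$ be the conditional prior given $G(\theta)=y$. For generic times, this is the conditional law on the non-identifiable manifold, from which an exact teleportation move would sample.

\begin{lemma}\label{lem:fibre}
For any observation times and almost every $\theta^*$, the following hold with $y^*=G(\theta^*)$.
\begin{enumerate}
\item[(a)] Near $y^*$, the set $G(\Theta)$ is a $q$-dimensional analytic manifold. The prior law of $G$ has a continuous positive density on it, and $y\mapsto\nu_y$ has a weakly continuous version.
\item[(b)] Suppose that each $\hat G_k$ is almost everywhere a function of $G$, that $\sup|\hat G_k-G|\to0$, and that $\sigma_k\to0$. Then, for every $Z$, the posterior computed with $\hat G_k$ and $\sigma_k$ converges weakly to $\nu_{y^*}$.
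\end{enumerate}
\end{lemma}

\begin{proof}
We use standard facts on subanalytic sets (Bierstone and Milman, 1988). The image under $G$ of a semianalytic subset of $\Theta$ is subanalytic and has a finite stratification. Its dimension is at most the largest rank of $G$ on the strata of the subset, and its closure has the same dimension.

Let $\Sigma$ be the closure of the union of two kinds of sets: the strata of $G(\Theta)$ of dimension less than $q$, and the images of the points at which the restriction of $G$ to an open face of $\Theta$ has rank less than $q$. The interior counts as a face. Then $\dim\Sigma<q$. Near almost every point, $G$ is a submersion onto a $q$-manifold, so $G^{-1}(\Sigma)$ is null.

Let $y^*\notin\Sigma$. Then $G(\Theta)$ is a manifold near $y^*$, with the orthogonal projection $\varpi$ onto its tangent space as a chart. At each point of the compact fibre $G^{-1}(y^*)$, the map $\varpi\circ G$ is a submersion, even when restricted to the face through that point. Complete it to local coordinates $(\varpi\circ G,v)$. The fibre meets the interior of $\Theta$, and it meets the boundary in a null set of values of $v$. By a partition of unity and dominated convergence, the coarea integral of $\phi p_0$ over $G^{-1}(y)$ is continuous in $y\notin\Sigma$ for every continuous $\phi$. It is positive for $\phi=1$. This proves (a).

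In (b), the posterior is a mixture of the $\nu_y$. Fix $\eta>0$. For large $k$, the residual $|\hat G_k-Y|$ is at least $\eta/2$ where $|G-y^*|\ge\eta$. It is at most $\eta/4$ where $|G-y^*|\le\eta/8$, and this set has positive prior mass. So the mixing law concentrates at $y^*$, and (a) applies.
\end{proof}

Let $\mathcal P$ be the set of probability measures on $\Theta$ that are carried by a single $\Psi$-class. It is weakly closed because $\xi^\Psi$ is continuous. Define
\[
\Delta_*=\mathbb E\,d_W\bigl(\nu_{G(\theta^*)},\mathcal P\bigr).
\]
This number does not depend on $L$. It vanishes exactly when $\theta^*$ is almost surely $\Psi$-equivalent to a fresh draw from $\nu_{G(\theta^*)}$.

\begin{theorem}\label{thm:post}
Consider any model \eqref{eq:model}, any Runge--Kutta method, generic observation times and $L\ge L_0$.
\begin{enumerate}
\item[(i)] $\Delta_L(\sigma)\le C_0L^{-p}/\sigma$ for a constant $C_0$.
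\item[(ii)] For every $L$, every $\theta^*$ and almost every $Z$, the posterior $\pi_{L,\sigma}$ concentrates on a single $\Psi$-class as $\sigma\to0$. Consequently $\liminf_{\sigma\to0}\Delta_L(\sigma)\ge\Delta_*$.
\item[(iii)] If $\Delta_*=0$, then $\sup_{\sigma>0}\Delta_L(\sigma)\to0$ as $L\to\infty$.
\item[(iv)] Let $c\mapsto\vartheta(c)\in\mathcal M_c$ be any measurable choice of representatives, and replace $G_L(\theta)$ by $G_L(\vartheta(\xi(\theta)))$. Then $\sup_{\sigma>0}\Delta_L(\sigma)\to0$, whatever the value of $\Delta_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The joint laws of parameter and data under $G$ and $G_L$ are within total variation distance $\sup|G_L-G|/(\sigma\sqrt{2\pi})$. The expected total variation distance between the posteriors is at most twice this. Now use \eqref{eq:err} and the boundedness of $\Theta$.

(ii) Let $K_0$ be the compact set of points of $G_L(\Theta)$ nearest to $y^*=G(\theta^*)$. Its support function is convex, hence differentiable at almost every $Z$. For such $Z$, the function $\langle\cdot,Z\rangle$ has a unique maximizer $w_0$ on $K_0$. With $w=G_L(\theta)$, the log-likelihood equals, up to a constant,
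\begin{equation}\label{eq:loglik}
-\frac{a(w)}{\sigma^2}-\frac{\langle w_0-w,Z\rangle}{\sigma},\qquad
a(w)=\tfrac12\bigl(|w-y^*|^2-|w_0-y^*|^2\bigr)\ge0 .
\end{equation}
Fix $\eta>0$. On the compact set $\{w\in G_L(\Theta):|w-w_0|\ge\eta\}$, the function $\max\{a(w),\langle w_0-w,Z\rangle\}$ is continuous and positive. It is therefore at least some $c>0$, and \eqref{eq:loglik} is at most $-c/\sigma$ there for small $\sigma$.

On the other hand, $G_L$ is Lipschitz. So \eqref{eq:loglik} is bounded below, uniformly in $\sigma\le1$, on the $\sigma^2$-ball about a point of $G_L^{-1}(w_0)$. This ball has prior mass of order $\sigma^{2d}$. Hence
\[
\pi_{L,\sigma}\bigl(|G_L-w_0|\ge\eta\bigr)=O(\sigma^{-2d}e^{-c/\sigma})\to0 .
\]
By Theorem~\ref{thm:comb}, $G_L^{-1}(w_0)$ is one $\Psi$-class, so $d_W(\pi_{L,\sigma},\mathcal P)\to0$. Lemma~\ref{lem:fibre}(b) gives $\pi_\sigma\to\nu_{y^*}$ for almost every $\theta^*$. The lower bound follows from the triangle inequality and Fatou's lemma.

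(iii) Otherwise there are $L_k\to\infty$ and $\sigma_k$ along which $\Delta_{L_k}(\sigma_k)$ stays away from zero. By (i), $\sigma_k\to0$. Since $\Delta_*=0$, each $G_L$ is almost everywhere a function of $G$. By Lemma~\ref{lem:fibre}(b), both posteriors converge to $\nu_{y^*}$ almost surely. Bounded convergence gives a contradiction.

(iv) The new forward map is a function of $\xi$, and hence of $G$ by Theorem~\ref{thm:comb}. It differs from $G$ by $O(L^{-p})$, because $G\circ\vartheta\circ\xi=G$. The proofs of (i) and (iii) use nothing else.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that the method satisfies Assumption~\ref{ass:method} and that almost every $\theta$ has an observable sink. For generic times, $\sup_\sigma\Delta_L(\sigma)\to0$ if and only if $\theta^*$ is almost surely affinely equivalent to a fresh draw from $\nu_{G(\theta^*)}$. For an arbitrary model, the same criterion holds for almost every explicit method with $s\ge2n$ stages.
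\end{corollary}

\begin{proof}
By Theorem~\ref{thm:post}, uniform convergence is equivalent to $\Delta_*=0$. Apply Theorem~\ref{thm:rigid} for the first statement. Apply Proposition~\ref{prop:generic} and Fubini's theorem for the second.
\end{proof}

Part (i) of Theorem~\ref{thm:post} shows that the collapse cannot begin until $\sigma$ is of order $L^{-p}$. Laplace's method describes the posterior at that scale, for arbitrary observation times.

\begin{proposition}\label{prop:scale}
Let $L\to\infty$ and $L^{-p}/\sigma\to\alpha\in(0,\infty)$. For almost every $\theta^*$ and every $Z$, the posterior $\pi_{L,\sigma}$ converges weakly to the law proportional to
\[
\exp\bigl(-\tfrac12|\Pi(\alpha e(\theta)-Z)|^2\bigr)\,\nu_{y^*}(d\theta),
\]
where $\Pi$ is the orthogonal projection onto the normal space of $G(\Theta)$ at $y^*$.
\end{proposition}

\begin{proof}
By \eqref{eq:err}, $(G_L-Y)/\sigma=(G-y^*)/\sigma+\alpha e-Z+o(1)$ uniformly on $\Theta$. Values of $G$ outside a fixed neighborhood of $y^*$ contribute $O(e^{-c/\sigma^2})$ to the unnormalized posterior. Inside it, use Lemma~\ref{lem:fibre}(a), and let $\sigma u$ be the tangential component of $G-y^*$. The likelihood is bounded by a constant times $e^{-|u|^2/4}$. By dominated convergence, $\sigma^{-q}$ times the unnormalized integral of a continuous $\phi$ tends to a fixed positive multiple of
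\[
\iint\phi(\theta)\exp\bigl(-\tfrac12|u+\alpha e(\theta)-Z|^2\bigr)\,du\,\nu_{y^*}(d\theta).
\]
Integrating over the tangent vector $u$ gives the result.
\end{proof}

\section{Case Studies}\label{sec:case}

All calculations in this section are analytic.

\subsection{SI Model}

With $\kappa=0$, model \eqref{eq:SI} is the first example of Wang, Han and Li (2026). Its non-identifiable manifolds are generated by the rescaling $I\mapsto uI$. This is affine, so every Runge--Kutta likelihood is constant on them.

Now let $\theta=(\beta,\gamma,\rho,I_0,\kappa)$ range over a box on which $\beta,\rho,r>0$, $\kappa\ge0$ and $0<I_0<K:=r/\beta$. Solving the equation gives
\[
\frac1{y(t)}=c_2+c_3e^{-rt},\qquad c_2=\frac{1+\kappa K}{\rho K},\qquad c_3=\frac1\rho\Bigl(\frac1{I_0}-\frac1K\Bigr).
\]
We may therefore take $\xi=(r,c_2,c_3)$, and the manifolds $\mathcal M_c$ are two-dimensional. The quantity $\kappa K$ varies along them, since a change of $\kappa$ at fixed $r$ and $K$ can be offset by $\rho$ and $I_0$.

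Every $\theta$ has the observable sink $I=K$. An affine conjugacy between two of these systems must match the repelling equilibria and the attracting equilibria, so it is a rescaling. Rescalings preserve $r$, $\rho K$, $I_0/K$ and $\kappa K$, and these four quantities determine the system up to rescaling. By Theorem~\ref{thm:rigid}, every method in Lemma~\ref{lem:methods} has
\[
\xi^\Psi=(r,\;c_2,\;c_3,\;\kappa K).
\]
For $T\ge22$ generic times we have $\Delta_*>0$. At any fixed $L\ge L_0$, the numerical posterior of $\kappa K$ converges almost surely to a point mass as $\sigma\to0$.

Uniform convergence also fails for daily data. Take $t_i=i$, $T\ge5$ and Euler's method. Put $w=(c_2/c_3)e^{rt}$ and $\Lambda=1+\kappa K$, so that $I=Kw/(w+\Lambda)$. The leading error $\epsilon$ in the state solves $\epsilon'=f'(I)\epsilon-I''/2$ with $\epsilon(0)=0$. Hence $\epsilon=-\frac12I'\log(I'/I'(0))$, and
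\[
e_i(\theta)=y'(t_i)\bigl[\log(\Lambda+w_i)-\tfrac12\log w_i+\text{const}(\theta)\bigr],\qquad w_i=w(t_i).
\]
The tangent space of $G(\Theta)$ is spanned by the values of $y'$, $y'w$ and $y'\log w$ at the times $t_i$. Thus, along $\mathcal M_c$,
\[
\Pi e=\Pi\bigl(y'(t_i)\log(\Lambda+w_i)\bigr)_{i=1}^T .
\]

This vector determines $\Lambda$. Otherwise, for some $\Lambda\ne\Lambda'$, a function
\[
\log(\Lambda+w)-\log(\Lambda'+w)+a_0+a_1w+a_2\log w
\]
would have five positive zeros. Apply the operator $\partial_ww^2\partial_w^2$. By Rolle's theorem, $\Lambda'(w+\Lambda')^{-3}-\Lambda(w+\Lambda)^{-3}$ would have two positive zeros. This is impossible because $(w+\Lambda)/(w+\Lambda')$ is strictly monotone.

The weight in Proposition~\ref{prop:scale} is therefore nonconstant on the support of $\nu_{y^*}$ for almost every $Z$. It follows that $\Delta_L(1/L)$ has a positive limit.

\subsection{HIV Model}

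In the HIV example of Wang, Han and Li (2026), the source rate $\lambda$ and the burst size $N$ are identifiable only through their product. Replacing $(\lambda,N)$ by $(u\lambda,N/u)$ corresponds to multiplying both cell populations, including their initial values, by $u$. This change of state is linear. By Theorem~\ref{thm:comb} and Lemma~\ref{lem:V}(b), it leaves every Runge--Kutta likelihood unchanged. The manifolds in both examples of that paper are thus of the kind that the solver preserves.

\subsection{Sharpness of the hypotheses}

\paragraph{The method.}
Consider
\[
x_1'=-3x_1,\qquad x_2'=-x_2-8\kappa x_1^3,\qquad y=x_1+x_2-\kappa x_1^3,\qquad x(0)=(1,1+\kappa).
\]
The origin is an observable sink, and $w=x_2-\kappa x_1^3$ satisfies $w'=-w$. All values of $\kappa$ are observationally equivalent. For $\kappa\ne\tilde\kappa$, the affine hull of the joint trajectory is $\{x_1=\tilde x_1\}$, on which $\delta\not\equiv0$. So no two values are affinely equivalent.

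Now apply the implicit midpoint rule, which has $R(\infty)=-1$. Write $[\,\cdot\,]$ for the increment over one step and a bar for the mean of the two end values. From $[x_1]=-3h\bar x_1$ we get
\[
[x_1^3]=-\bigl(9h+\tfrac{27}4h^3\bigr)\bar x_1^{\,3},\qquad \overline{x_1^3}=\bigl(1+\tfrac{27}4h^2\bigr)\bar x_1^{\,3}.
\]
Together with $[x_2]=-h(\bar x_2+8\kappa\bar x_1^{\,3})$, this gives $[w]=-h\bar w$. The numerical output does not depend on $\kappa$, for any sequence of steps. So Theorem~\ref{thm:rigid} fails without Assumption~\ref{ass:method}(i).

\paragraph{The equilibrium.}
Take $x_1'=1$, $x_2'=2x_1$, $x(0)=0$ and $y=x_2+\kappa(x_1^2-x_2)$. Every method of order at least two is exact, so all values of $\kappa$ are $\Psi$-equivalent. The affine hull of the joint trajectory is the diagonal, on which $\delta=(\kappa-\tilde\kappa)(x_1^2-x_2)$. Distinct values are therefore not affinely equivalent.

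\paragraph{The observation times.}
Take $x_1'=-x_1$, $x_2'=-3x_2+\theta_1x_1^2$, $y=x_1+x_2+\theta_2x_1^2$ and $x(0)=(1,\theta_3)$. The origin is an observable sink, and $\xi=(\theta_1+\theta_2,\theta_3-\theta_1)$. On the affine hull of a joint trajectory, $x_1=\tilde x_1$ varies independently of $(x_2,\tilde x_2)$. Affine equivalence thus forces $\theta_2=\tilde\theta_2$, and then $\theta=\tilde\theta$. For the methods of Lemma~\ref{lem:methods} and generic times, $G_L$ is injective.

With a constant step $h$, however, the output after $k$ steps is $R(-h)^k+\alpha_1R(-h)^{2k}+\alpha_2R(-3h)^k$, where $\alpha_1,\alpha_2$ are linear in $\theta$. The level sets of $G_L$ are then line segments.

\section{Discussion}\label{sec:dis}

A non-identifiable manifold is determined by the outputs of a model, whereas a Runge--Kutta solver also depends on the affine structure of the state space. For standard methods and models with an observable sink, the solver divides each manifold exactly into its affine equivalence classes. A symbolic identifiability analysis is therefore valid for the computed likelihood when the symmetries it finds are scalings, translations or other affine changes of state. For nonlinear symmetries it is not.

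This separates the two sampling strategies of Wang, Han and Li (2026). A sampler that calls the solver at each proposed parameter, as their geometric method does, has $\pi_{L,\sigma}$ as its target. A sampler that solves once per manifold, as their pseudo-marginal method does, uses the likelihood of Theorem~\ref{thm:post}(iv), provided that the representative depends only on $c$. Reusing the forward solve was introduced to save computation. It also removes an error that no fixed step size controls at all noise levels.

The results have limits. The effect appears only when the noise is at most comparable to the solver error, as with coarse fixed steps or very precise data. We have assumed exact arithmetic and a grid that does not depend on $\theta$, so adaptive step selection is not covered. Neither are multistep methods. The midpoint example shows that symmetric methods can keep some nonlinear equivalences. The proof of Theorem~\ref{thm:flat} shows that a curved invariant manifold then requires one of the functions \eqref{eq:defect} to vanish identically in $h$. We have not classified these cases.

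\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Arnold, V. I. (1988). \emph{Geometrical Methods in the Theory of Ordinary Differential Equations}, 2nd ed. Springer.
\item Bierstone, E. and Milman, P. D. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES} 67, 5--42.
\item Capistr\'an, M. A., Christen, J. A. and Donnet, S. (2016). Bayesian analysis of ODEs: solver optimal accuracy and Bayes factors. \emph{SIAM/ASA J. Uncertain. Quantif.} 4, 829--849.
\item Creswell, R. et al. (2024). Understanding the impact of numerical solvers on inference for differential equation models. \emph{J. R. Soc. Interface} 21, 20230369.
\item DeVille, L., Lerman, E. and Schmidt, J. (2019). Runge--Kutta and networks. arXiv:1908.11453.
\item Hairer, E., Lubich, C. and Wanner, G. (2006). \emph{Geometric Numerical Integration}, 2nd ed. Springer.
\item Hairer, E., N{\o}rsett, S. P. and Wanner, G. (1993). \emph{Solving Ordinary Differential Equations I}, 2nd ed. Springer.
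\item Hairer, E. and Wanner, G. (1996). \emph{Solving Ordinary Differential Equations II}, 2nd ed. Springer.
\item Iserles, A. and Zanna, A. (2000). Preserving algebraic invariants with Runge--Kutta methods. \emph{J. Comput. Appl. Math.} 125, 69--81.
\item Kitagawa, T. and Kuang, Y. (2025). Identification-aware Markov chain Monte Carlo. arXiv:2511.12847.
\item Krener, A. J. (1974). A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems. \emph{SIAM J. Control} 12, 43--52.
\item Loman, T. E., Browning, A. P. and Baker, R. E. (2026). Structural functional identifiability of unknown differential equation observation maps. arXiv:2611.22018.
\item McLachlan, R. I., Modin, K., Munthe-Kaas, H. and Verdier, O. (2016). B-series methods are exactly the affine equivariant methods. \emph{Numer. Math.} 133, 599--622.
\item McLachlan, R. I. and Stern, A. (2024). Functional equivariance and conservation laws in numerical integration. \emph{Found. Comput. Math.} 24. arXiv:2111.10042.
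\item Merkt, B., Timmer, J. and Kaschek, D. (2015). Higher-order Lie symmetries in identifiability and predictability analysis of dynamic models. \emph{Phys. Rev. E} 92, 012920.
\item O'Brien, T. et al. (2025). Here be dragons: bimodal posteriors arise from numerical integration error in longitudinal models. arXiv:2502.11510.
\item Prothero, A. and Robinson, A. (1974). On the stability and accuracy of one-step methods for solving stiff systems of ordinary differential equations. \emph{Math. Comp.} 28, 145--162.
\item Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 553--583.
\item Stuart, A. M. (2010). Inverse problems: a Bayesian perspective. \emph{Acta Numer.} 19, 451--559.
\item Tapley, B. K. (2021). On the preservation of second integrals by Runge--Kutta methods. arXiv:2105.10929.
\item Vajda, S., Godfrey, K. R. and Rabitz, H. (1989). Similarity transformation approach to identifiability analysis of nonlinear compartmental models. \emph{Math. Biosci.} 93, 217--248.
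\item Wang, X., Han, D. and Li, M. Y. (2026). MCMC methods for parameter inference in structurally nonidentifiable models. arXiv:2607.13243.
\end{list}

\end{document}
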